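\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rna}{R^{na}_{0,n}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}

\title{Finite-Dimensional Optimal Filters for Nonlinear Markov Processes via the Nonanticipative Rate Distortion Function at Low Distortion}
\author{Claude}
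\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the finite-horizon nonanticipative rate distortion problem at low distortion for a class of time-varying nonlinear Markov processes on $\R^p$. The initial and transition densities are assumed smooth and positive, with bounded logarithmic derivatives, and the state is assumed to have finite logarithmic moments. Under mean absolute error there is a critical distortion, independent of the horizon, below which the nonanticipative rate distortion function equals a single-letter expression. In this expression each sample is described with the next sample as side information. The optimal reproduction distribution is then unique and first-order Markov, and the conditional law of the state given all reproductions so far depends only on the latest one. Hence the optimal filter has dimension $p$, as it does for Gauss-Markov processes. Under mean square error, the same expression and a first-order reproduction distribution are optimal up to an error smaller than any given power of the distortion. This second result also covers smooth Lipschitz dynamics with nondegenerate additive Gaussian noise, and it identifies the leading correction to the Shannon lower bound as a Fisher information.
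\end{abstract}

\noindent{\bf Key words.} Nonanticipative rate distortion function, nonlinear filtering, finite-dimensional filters, information structures, critical distortion.

\section{Introduction}

Gorbunov and Pinsker \cite{GP} added a causality constraint to Shannon's Rate Distortion Function (RDF). The resulting quantity, the Nonanticipative RDF (NRDF), is the least mutual information between a process and a causal reproduction of given fidelity. It is the basic converse bound for zero-delay coding and for estimation over a communication channel \cite{TSM}. Bucy \cite{Bucy} and Galdos and Gustafson \cite{GG} proposed rate distortion theory as a way to design estimators, in the latter case estimators of reduced order.

This program was developed by Charalambous, Stavrou and Ahmed \cite{CSA}. Stavrou, Charalambous, Charalambous and Loyka \cite{SCCL} then gave a backward recursion for the optimal time-varying reproduction distribution; see also \cite{Derpich}. As they point out, the recursion shows how this distribution depends on the source, but leaves open how it depends on past reproductions. For Gauss-Markov processes under Mean Square Error (MSE) only the latest reproduction matters, and the optimal filter is of Kalman type \cite{SCCL,TKPM}. In that case Tanaka \emph{et al.} \cite{TKPM} compute the NRDF by semidefinite programming.

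Much less is known for other sources with memory. The binary symmetric Markov source is treated in \cite{SKC}. For linear systems with non-Gaussian noise, Kostina and Hassibi \cite{KH} prove a causal Shannon lower bound and approach it at high resolution; see \cite{LZ} for earlier high-resolution results. He \emph{et al.} \cite{HCS} approximate the NRDF of finite Markov sources by dynamic programming over beliefs. They also state a first-order reduction for Markov sources, with an outline of proof, which we do not use. Atay \emph{et al.} \cite{ACK} obtain a single-letter rate-cost function for systems whose next state depends only on the last action. We know of no exact solution for a general class of nonlinear sources on a continuous alphabet.

Two lines of work are closest to ours. Gray \cite{Gray70,Gray71} showed that the classical RDF of certain Markov sources can be found exactly below a critical distortion. In the economics of rational inattention, Steiner, Stewart and Mat\v{e}jka \cite{SSM} and Miao and Xing \cite{MX} study the causal problem on finite alphabets. They show that in an \emph{interior} solution, where every action is used after every history, the posterior depends only on the latest action. This rests on the local invariance of posteriors \cite{CD}. We use the same mechanism. On a continuous alphabet, however, an interior solution must solve integral equations of the first kind and must be positive, and such a solution need not exist. Our main work is to construct it.

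\subsection{Problem Statement}

\begin{problem}[Information-based estimation of a Markov process]\label{prob}
Given
\begin{itemize}
\item[(a)] a Markov process $X_0,\dots,X_n$ on $\R^p$, not necessarily linear, Gaussian, stable or time-invariant;
\item[(b)] a distortion function $\rho(x-y)$ and a level $D>0$,
\end{itemize}
find the causal reproduction $Y_0,\dots,Y_n$ that minimizes $I(X^n;Y^n)$ subject to
\begin{equation}\label{fid}
d\triangleq\frac1{n+1}\sum_{t=0}^n\E\rho(X_t-Y_t)\le D,
\end{equation}
and determine how much of its past it must retain.
\end{problem}

\subsection{Relation to Bayesian Filtering}

In Bayesian filtering the sensor is given. The conditional law of the state then evolves in a space of probability measures, and finite-dimensional filters are exceptional \cite{CM,Saw}. In Problem~\ref{prob} the sensor is designed, and it may use past outputs. One might expect this to add to the difficulty, since one now has to control a nonlinear filter. Under the conditions of Theorem~\ref{thm:abs} the opposite happens. The optimal sensor keeps the conditional law within a family indexed by $\R^p$, and the index is the estimate itself.

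\subsection{Contributions}

Our results compare the NRDF with the minimum, over memoryless test channels, of
\[
\frac1{n+1}\Big\{\sum_{t=0}^{n-1}I(X_t;Y_t|X_{t+1})+I(X_n;Y_n)\Big\}.
\]
They hold for sources with smooth positive densities, bounded logarithmic derivatives and finite logarithmic moments (class (A) of Definition~\ref{def:class}). All thresholds and error bounds are independent of the horizon.

\medskip\noindent{\bf (R1)} For absolute error and all $D$ below a critical value, Theorem~\ref{thm:abs} solves Problem~\ref{prob} exactly.
\begin{itemize}
\item[(1)] The NRDF equals the single-letter expression.
\item[(2)] The optimal reproduction distribution is unique and has the form $Q_t^*(dy_t|y_{t-1},x_t)$. Given one scalar multiplier, it is computed from two consecutive transition densities by a contraction.
\item[(3)] The conditional law of $X_t$ given $Y^t$ depends only on $Y_t$.
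\end{itemize}

\noindent{\bf (R2)} For MSE, Theorem~\ref{thm:mse} shows that the single-letter expression and a first-order reproduction distribution are optimal up to $O(D^M)$ as $D\to0$, for every $M$. This also holds for $X_{t+1}=f_t(X_t)+B_tW_t$ with nondegenerate Gaussian noise and with $f_t$ having bounded derivatives. The theorem gives the NRDF explicitly up to $o(D)$.

\medskip
Exactness is proved only for absolute error, and class (A) excludes Gaussian noise. Remark~\ref{rem:sharp} explains why these restrictions, and the restriction to low distortion, cannot simply be dropped. The results concern the NRDF itself and not the operational rate of a zero-delay code.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:nrdf} gives the single-letter lower bound. Section~\ref{sec:ver} gives a sufficient condition for optimality. Section~\ref{sec:main} contains the main theorems and examples, and Section~\ref{sec:con} concludes. The constructions are in the appendices.

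\section{Notation}\label{sec:not}

We write $X^t=(X_0,\dots,X_t)$ and $X_s^t=(X_s,\dots,X_t)$. Logarithms are natural, $h$ is differential entropy and $\KL(\cdot\|\cdot)$ is relative entropy. The $\ell_1$ and Euclidean norms are $|\cdot|_1$ and $|\cdot|_2$. For a multi-index $\beta$, $|\beta|$ is the sum of its entries, and $\beta\le m$ means that every entry is at most $m$. Constants, including those in $O(\cdot)$, do not depend on $n$ or $t$.

\section{NRDF of Markov Processes}\label{sec:nrdf}

{\bf Source Distribution.} The source is Markov, with initial density $\mu_0$ and transition densities $k_t(x,x')$ from $X_t=x$ to $X_{t+1}=x'$. The density of $X_t$ is $\mu_t$.

\medskip\noindent{\bf Reproduction Distribution.} A reproduction distribution is a sequence of stochastic kernels $Q_t(dy_t|y^{t-1},x^t)$ on $\R^p$, $t=0,\dots,n$. Thus $X_{t+1}^n$ is conditionally independent of $Y^t$ given $X^t$. We call it \emph{first-order} if it has the form $Q_t(dy_t|y_{t-1},x_t)$.

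\begin{definition}[NRDF and its single-letter counterpart]
The NRDF is
\[
\Rna(D)\triangleq\inf\frac1{n+1}I(X^n;Y^n),
\]
where the infimum is over reproduction distributions satisfying \eqref{fid}. We also define
\begin{equation}\label{S}
S_{0,n}(D)\triangleq\inf\frac1{n+1}\Big\{\sum_{t=0}^{n-1}I(X_t;Y_t|X_{t+1})+I(X_n;Y_n)\Big\},
\end{equation}
where the infimum is over memoryless kernels $Q_t(dy_t|x_t)$ satisfying \eqref{fid}.
\end{definition}

The stages in \eqref{S} are coupled only through the distortion budget. For $t<n$, stage $t$ is Steinberg's common reconstruction problem \cite{Steinberg} with side information $X_{t+1}$.

\begin{lemma}[Single-letter lower bound]\label{lem:sl}
Every reproduction distribution satisfies
\begin{equation}\label{chain}
I(X^n;Y^n)\ge\sum_{t=0}^{n-1}I(X_t;Y^t|X_{t+1})+I(X_n;Y^n).
\end{equation}
Consequently $\Rna(D)\ge S_{0,n}(D)$.
\end{lemma}

\begin{proof}
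The chain rule, applied backwards in time, gives
\[
I(X^n;Y^n)=I(X_n;Y^n)+\sum_{t<n}I(X_t;Y^n|X_{t+1}^n).
\]
Replace $Y^n$ by $Y^t$ in the $t$th term of the sum. Given $X_{t+1}$, the vector $X_{t+2}^n$ is independent of $(X_t,Y^t)$, so it can be dropped from the conditioning. This proves \eqref{chain}. Since $Y_t-X_t-X_{t+1}$ is a Markov chain, the memoryless kernels $P_{Y_t|X_t}$ reproduce the law of each triple $(Y_t,X_t,X_{t+1})$. The second claim follows.
\end{proof}

Inequality \eqref{chain} is a discrete-time form of the comparison between learning rate and transfer entropy in \cite{HBS}.

\section{Optimal Nonstationary Reproduction Distribution}\label{sec:ver}

This section gives a condition under which a first-order reproduction distribution attains, or nearly attains, the bound of Lemma~\ref{lem:sl}. It adapts the reasoning of \cite{SSM,MX} to densities and allows an error. We assume that $k_t>0$ and that $h(X^n)$ and all $h(X_t)$ are finite. Let $\rho\ge0$ and $\lambda>0$ be such that $Z\triangleq\int e^{-\lambda\rho(u)}du$ is finite.

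\begin{definition}[Design]\label{def:design}
Let $\eta\ge0$. An \emph{$\eta$-design} consists of
\begin{itemize}
\item positive functions $\nu_t(x|y)$ and probability densities $\Pi_t(\cdot|y)$, for $0\le t\le n$;
\item probability densities $r_t(\cdot|y)$ and bounded functions $\varphi_t$, for $0\le t<n$.
\end{itemize}
We set $r_{-1}\triangleq\mu_0$ and require that $\Pi_0$ does not depend on $y$ and that $\nu_n(x|y)=e^{-\lambda\rho(x-y)}/Z$. With $\Delta_t(x,y)\triangleq\KL(k_t(x,\cdot)\|r_t(\cdot|y))$, the following must hold.
\begin{itemize}
\item[\bf(D1)] For $t<n$, the ratio $\Delta_t(x,y)/(1+\rho(x-y))$ is bounded, and
\[
\big|\log\nu_t(x|y)+\lambda\rho(x-y)+\log Z-\varphi_t(x)+\Delta_t(x,y)\big|\le\eta\,(1+\rho(x-y)).
\]
\item[\bf(D2)] For $t<n$, $\int\nu_t(x|y)k_t(x,x')dx\le e^{\eta}r_t(x'|y)$.
\item[\bf(D3)] For $t\le n$, $e^{-\eta}r_{t-1}(x|y)\le\int\Pi_t(y'|y)\nu_t(x|y')dy'<\infty$.
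\end{itemize}
The design is \emph{exact} if $\eta=0$ and equality holds in (D2) and (D3).
\end{definition}

In an exact design $\nu_t$ is the posterior, $r_t$ is the one-step prediction, and $\Pi_t$ is the transition density of the reproduction. Conditions (D2) and (D3) then form an intertwining relation in the sense of \cite{RP}. Condition (D1) resembles the information bottleneck equations \cite{TPB}. Every design defines a first-order reproduction distribution and a number:
\begin{align}
Q_t(dy'|y,x)&\triangleq\frac{\Pi_t(y'|y)\nu_t(x|y')\,dy'}{\int\Pi_t(u|y)\nu_t(x|u)du},\label{Q}\\
G&\triangleq\frac1{n+1}\Big\{h(X^n)+\sum_{t<n}\E\varphi_t(X_t)\Big\}-\log Z.\label{G}
\end{align}

\begin{theorem}[Verification]\label{thm:ver}
For an $\eta$-design the following hold.
\begin{itemize}
\item[\bf(1)] $S_{0,n}(D)\ge G-\lambda D-\eta(2+D)$ for every $D$.
\item[\bf(2)] If \eqref{Q} has finite distortion $d$, then under \eqref{Q}
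\[
\tfrac1{n+1}I(X^n;Y^n)\le G-\lambda d+\eta(2+d).
\]
\item[\bf(3)] Suppose the design is exact. Under \eqref{Q}, the process $Y^n$ is Markov with transition densities $\Pi_t$, and
\begin{equation}\label{post}
P(X_t\in dx|Y^t)=\nu_t(x|Y_t)dx,\qquad 0\le t\le n.
\end{equation}
Moreover, \eqref{post} holds for every reproduction distribution with $\frac1{n+1}I(X^n;Y^n)+\lambda d=G$.
\end{itemize}
\end{theorem}

\begin{proof}
Take any reproduction distribution with finite distortion $d$, and set
\[
\Lambda_t\triangleq\E\log\frac{\nu_t(X_t|Y_t)}{r_t(X_{t+1}|Y_t)}\quad(t<n),\qquad \Lambda_n\triangleq\E\log\nu_n(X_n|Y_n).
\]
Given $(X_t,Y_t)$, the density of $X_{t+1}$ is $k_t(X_t,\cdot)$. Hence
\[
-\E\log r_t(X_{t+1}|Y_t)=h(X_{t+1}|X_t)+\E\Delta_t(X_t,Y_t).
\]
By (D1) all these logarithms are integrable, and $\Delta_t$ cancels in $\Lambda_t$. Summing over $t$ gives
\begin{equation}\label{key}
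\Big|h(X_0)+\sum_{t=0}^n\Lambda_t-(n+1)(G-\lambda d)\Big|\le(n+1)\eta(1+d).
\end{equation}

{\bf (1)} Let $U_t$ be either $Y_t$ or $Y^t$. For $t<n$ put
\[
m_t(x)\triangleq\nu_t(x|Y_t)k_t(x,X_{t+1})/r_t(X_{t+1}|Y_t).
\]
The density of $X_t$ given $X_{t+1}$ is $\mu_t(x)k_t(x,X_{t+1})/\mu_{t+1}(X_{t+1})$. Therefore
\begin{equation}\label{onestep}
\begin{split}
I(X_t;U_t|X_{t+1})&=\Lambda_t+h(X_t)-h(X_{t+1})+\E\,\KL(P_{X_t|U_t,X_{t+1}}\|m_t),\\
I(X_n;U_n)&=\Lambda_n+h(X_n)+\E\,\KL(P_{X_n|U_n}\|\nu_n(\cdot|Y_n)).
\end{split}
\end{equation}
By (D2), $m_t$ has total mass at most $e^\eta$, so each relative entropy is at least $-\eta$. Take $U_t=Y_t$, sum over $t$, and use \eqref{key} and $d\le D$.

{\bf (2)} Mutual information does not decrease if the law of $Y^n$ in its denominator is replaced by $\prod_t\Pi_t(y_t|y_{t-1})$. With (D3) this gives
\[
I(X^n;Y^n)\le\sum_{t=0}^n\Big\{\E\log\frac{\nu_t(X_t|Y_t)}{r_{t-1}(X_t|Y_{t-1})}+\eta\Big\}=h(X_0)+\sum_{t=0}^n\Lambda_t+(n+1)\eta .
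\]
Now use \eqref{key}.

{\bf (3)} Equality in (D2) makes $\nu_t(\cdot|y)$ a probability density. Suppose that $X_t$ has density $r_{t-1}(\cdot|Y_{t-1})$ given $Y^{t-1}$, as it does for $t=0$. By \eqref{Q} and (D3), the pair $(X_t,Y_t)$ has conditional density $\Pi_t(y'|Y_{t-1})\nu_t(x|y')$. This proves the first assertion at time $t$, and (D2) continues the induction.

For the last assertion take $U_t=Y^t$. By \eqref{chain} and \eqref{key}, all relative entropies in \eqref{onestep} vanish. This is \eqref{post} for $t=n$. For $t<n$, the measure $P_{X_t|Y^t,X_{t+1}}(dx)$ is proportional to $k_t(x,X_{t+1})P_{X_t|Y^t}(dx)$. Comparing with $m_t$ and dividing by $k_t>0$ gives \eqref{post}.
\end{proof}

\section{NRDF of Time-Varying Nonlinear Markov Processes}\label{sec:main}

\begin{definition}[Source classes]\label{def:class}
We consider two classes.
\begin{itemize}
\item[\bf(A)] The densities $\mu_0$ and $k_t$ are positive and $C^\infty$, and $\E\log(1+|X_t|_2)<\infty$ for all $t$. There are constants $L_1,L_2,\dots$ such that, for all $t$, $x$, $x'$ and $\beta\ne0$,
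\[
|\partial^\beta\log\mu_0(x)|,\quad|\partial_x^\beta\log k_t(x,x')|,\quad|\partial_{x'}^\beta\log k_t(x,x')|\ \le\ L_{|\beta|}.
\]
\item[\bf(G)] $X_0=\bar x+B_{-1}W_{-1}$ and $X_{t+1}=f_t(X_t)+B_tW_t$, where $\bar x$ is constant, the $W_t$ are independent $N(0;I_p)$, and the matrices $B_t$ are invertible. The matrices $B_t^{-1}$, and the derivatives of $f_t$ of each order $j\ge1$, are bounded uniformly in $t$ and $x$.
\end{itemize}
\end{definition}

A probability density with Lipschitz logarithm is bounded. In both classes, therefore, the densities are bounded and the logarithmic moments are finite, so the entropies in Section~\ref{sec:ver} are finite.

\begin{theorem}[Exact solution for absolute error]\label{thm:abs}
Let the source be in class {\rm(A)} and let $\rho(u)=|u|_1$. There is $D_c>0$, depending only on $p$ and $L_1,\dots,L_{6p}$, such that for every $n$ and $0<D\le D_c$ the following hold with some $\eps=(D/p)(1+O(D))$.
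\begin{itemize}
\item[\bf(1)] For each $t<n$ the equations
\begin{equation}\label{system}
\begin{split}
\nu_t(x|y)&=\frac{a_t(x)}{(2\eps)^p}\exp\Big\{-\frac{|x-y|_1}{\eps}-\KL\big(k_t(x,\cdot)\,\|\,r_t(\cdot|y)\big)\Big\},\\
r_t(x'|y)&=\int\nu_t(x|y)k_t(x,x')dx,\qquad\int\nu_t(x|y)dx=1
\end{split}
\end{equation}
have a solution with $a_t=1+O(\eps)$ and $r_t(x'|y)=k_t(y,x')(1+O(\eps))$. It is determined by $k_t$ and $\eps$ alone. Put $\nu_n(x|y)=(2\eps)^{-p}e^{-|x-y|_1/\eps}$ and $r_{-1}=\mu_0$. For every $t\le n$ and every $y$, there is a unique probability density $\Pi_t(\cdot|y)$ with
\begin{equation}\label{deconv}
\int\Pi_t(y'|y)\nu_t(x|y')dy'=r_{t-1}(x|y)\quad\text{for all }x.
\end{equation}
\item[\bf(2)] The NRDF is
\begin{equation}\label{formula}
\Rna(D)=S_{0,n}(D)=\frac{h(X^n)+\sum_{t<n}\E\log a_t(X_t)}{n+1}-p\log(2\eps)-\frac D\eps .
\end{equation}
\item[\bf(3)] The optimal reproduction distribution is unique up to null sets, and it is
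\begin{equation}\label{Qstar}
Q_t^*(dy_t|y^{t-1},x^t)=\frac{\nu_t(x_t|y_t)}{r_{t-1}(x_t|y_{t-1})}\,\Pi_t(y_t|y_{t-1})\,dy_t .
\end{equation}
\item[\bf(4)] The optimal reproduction process is Markov with transition densities $\Pi_t$. The conditional density of $X_t$ given $Y^t$ is $\nu_t(\cdot|Y_t)$, and $Y_t$ is its vector of coordinatewise medians.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:abs}.\end{proof}

\begin{remark}[Information structure]
Part (4) says that $Y_t$ is both the Bayes estimate and the entire state of the Bayes filter. In the backward recursion of \cite{SCCL}, the influence of the future is carried by a function $g_{t,n}(x^t,y^t)$. Here its place is taken by $\Delta_t(x_t,y_t)$, which looks only one step ahead. If $k_t$ does not depend on $t$, then $Q_1^*=\dots=Q_{n-1}^*$. So, away from the two ends of the horizon, the time invariance assumed in \cite{CSA} is a consequence of optimality.
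\end{remark}

\begin{corollary}[Stationary sources]
If the source in Theorem~\ref{thm:abs} is stationary and $0<D\le D_c$, then
\[
\lim_{n\to\infty}\Rna(D)=S(D)\triangleq\inf_{P_{Y|X_0}:\ \E|X_0-Y|_1\le D}I(X_0;Y|X_1),
\]
where $Y-X_0-X_1$ is a Markov chain.
\end{corollary}
\begin{proof}
The objective is convex in $P_{Y|X_0}$, so $S$ is convex. It is at most $R^{na}_{0,0}$, which is finite on $(0,\infty)$ by \eqref{formula}. Hence $S$ is continuous there. Convexity also gives
\[
nS\big(\tfrac{n+1}nD\big)\le(n+1)S_{0,n}(D)\le nS(D)+R^{na}_{0,0}(D).
\]
Divide by $n+1$ and use \eqref{formula}.
\end{proof}

For MSE we need the Fisher information that the next sample carries about the present one,
\[
J_t(x)\triangleq\int k_t(x,x')\,\nabla_x\log k_t(x,x')\,\big(\nabla_x\log k_t(x,x')\big)\T dx'.
\]

\begin{theorem}[Solution to all orders for MSE]\label{thm:mse}
Let the source be in class {\rm(A)} or {\rm(G)}, and let $\rho(u)=|u|_2^2$.
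\begin{itemize}
\item[\bf(1)] For every integer $M\ge1$ there are $D_M,C_M>0$, depending only on $M$, $p$ and the bounds in Definition~\ref{def:class}, with the following property. For every $n$ and $0<D\le D_M$, there is a first-order reproduction distribution of the form \eqref{Q} with distortion $D$ such that
\[
S_{0,n}(D)\le\Rna(D)\le\frac{I(X^n;Y^n)}{n+1}\le S_{0,n}(D)+C_MD^M .
\]
\item[\bf(2)] As $D\to0$, uniformly in $n$,
\begin{equation}\label{expansion}
\Rna(D)=\frac{h(X^n)}{n+1}-\frac p2\log\frac{2\pi eD}p+\frac D{2p(n+1)}\sum_{t<n}\E\trace J_t(X_t)+o(D).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:mse}.\end{proof}

The first two terms of \eqref{expansion} are the Shannon lower bound on the classical RDF. The kernel $Q_t$ in part (1) is obtained from $k_{t-1}$, $k_t$ and a scale parameter by finitely many integrations.

\begin{remark}[On the hypotheses]\label{rem:sharp}\leavevmode
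\begin{itemize}
\item[(a)] The identity $\Rna=S_{0,n}$ can fail at larger distortion. Let $n=p=1$ and $X_1=\delta X_0+\delta^2W$, with $X_0$ and $W$ independent and standard logistic. This source is in class (A) for each $\delta>0$. Fix $D<\frac12\E|X_0|$. Then $2R^{na}_{0,1}(D)$ is at least the classical RDF of $X_0$ at $2D$, which is positive and independent of $\delta$. Now take $Y_1=0$ and $Y_0=X_0+N$, with $N$ independent, centered and Gaussian, and $\E|N|=D$. For small $\delta$ this choice is feasible, and
\[
2S_{0,1}(D)\le\tfrac12\log\big(1+\delta^2\Var W/\Var N\big)\to0\quad\text{as }\delta\to0.
\]
\item[(b)] Theorem~\ref{thm:abs} needs a tail condition. For $n=0$, equation \eqref{deconv} expresses $\mu_0$ as a mixture of Laplace densities. This is impossible for Gaussian $\mu_0$; see also \cite{TY}.
\item[(c)] For MSE and $n=0$, an exact design expresses $\mu_0$ as a mixture of translates of a Gaussian density. Then $\mu_0$ is real analytic. So exact designs do not exist for all sources in class (A).
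\end{itemize}
\end{remark}

\subsection{Examples}

\begin{example}[Nonlinear autoregressions]
Let $X_{t+1}=f_t(X_t)+W_t$, where the derivatives of $f_t$ are bounded as in (G). Suppose that $X_0,W_0,W_1,\dots$ are independent, with independent coordinates that are all standard logistic, or all Student $t$ with a fixed number of degrees of freedom. This source is in class (A). It may be unstable, as with $f_t(x)=2x+\sin x$. The scalar model $X_{t+1}=(1+X_t^2)^{1/2}W_t$, with $X_0$ and the noise Student $t$, is also in class (A). Theorem~\ref{thm:abs} gives a $p$-dimensional optimal filter in all these cases.
\end{example}

\begin{example}[Gaussian noise]
Let $p=1$, $X_0\sim N(0;\sigma^2)$ and $X_{t+1}=f_t(X_t)+\sigma W_t$ in class (G). Then \eqref{expansion} reads
\[
\Rna(D)=\frac12\log\frac{\sigma^2}D+\frac D{2\sigma^2(n+1)}\sum_{t<n}\E f_t'(X_t)^2+o(D).
\]
For $f_t(x)=\alpha x$ and large $n$, this agrees with the known rate $\frac12\log(\alpha^2+\sigma^2/D)$ \cite{TSM}.

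For a linear system $f_t(x)=A_tx$ in any dimension, substitute $\nu_t(\cdot|y)=N(y;P_t)$ in (D1) and (D2) with $\eta=0$. This gives
\[
P_t^{-1}=2\lambda I_p+A_t\T(A_tP_tA_t\T+B_tB_t\T)^{-1}A_t .
\]
The last term comes from $\Delta_t$. Reverse-waterfilling with one common level omits it, and is suboptimal in general \cite[Remark 2]{KH}.
\end{example}

\section{Conclusions and Future Directions}\label{sec:con}

For sources in class (A) under absolute error, the nonanticipative rate distortion problem separates across time below a critical distortion. Its unique solution is a filter whose dimension is that of the state. Under MSE, for classes (A) and (G), the separation holds up to any power of the distortion. It remains open to describe the memory of the optimal reproduction above the critical distortion, and to treat degenerate noise and partially observed sources.

\appendix

\section{Estimates for the Integral Operators}\label{app:est}

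Until the last step of Appendix~\ref{app:mse} the source is in class (A). We fix $t<n$ and write $k=k_t$, $\ell=\log k$ and $|z|=|z|_1$. Let $0<\eps\le1$, and set
\[
\begin{array}{llll}
\text{absolute error:}&\omega(z)=2^{-p}e^{-|z|},&\lambda=1/\eps,&\theta=\eps;\\[2pt]
\text{MSE:}&\omega(z)=(2\pi)^{-p/2}e^{-|z|_2^2/2},&\lambda=1/(2\eps^2),&\theta=1.
\end{array}
\]
In both cases $e^{-\lambda\rho(u)}/Z=\eps^{-p}\omega(u/\eps)$. Constants $C$ depend only on $p$, the orders of differentiation and the $L_j$.

Let $\cC^m$ be the Banach space of functions whose derivatives $\partial^\beta$, $\beta\le m$, are bounded and continuous, with norm
\[
\|f\|_m\triangleq\sum_{\beta\le m}\frac{\theta^{|\beta|}}{\beta!}\sup|\partial^\beta f| .
\]
We use the same notation for functions $v(y,x')$. The derivatives are then taken in $y$ and are jointly continuous, and the supremum is over $(y,x')$. For a function $F(y,z)$ or $F(y,z,x')$ with jointly continuous derivatives, put
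\[
N_m(F;z)\triangleq\sum_{\beta\le m,\ \gamma\le2}\frac{\theta^{|\beta|}}{\beta!\,\gamma!}\sup_{y,x'}|\partial_y^\beta\partial_z^\gamma F|,\qquad [F]_m\triangleq\sup_ze^{-|z|/2}N_m(F;z).
\]
By the Leibniz rule, $\|\cdot\|_m$ and $N_m(\cdot\,;z)$ are submultiplicative. Define
\[
T_gf(y)\triangleq\int\omega(z)g(y,z)f(y+\eps z)dz .
\]

\begin{lemma}\label{lem:T}
For MSE,
\[
\|T_gf\|_m\le C[g]_m\|f\|_m,\qquad\|T_1f-f\|_m\le C\eps\|f\|_{m+1}.
\]
For absolute error,
\begin{equation}\label{smooth}
\|T_gf\|_{m+2}\le C[g]_{m+2}\|f\|_m .
\end{equation}
In that case $T_1:\cC^m\to\cC^{m+2}$ is a bijection. Its inverse is $\cL\triangleq\prod_{i=1}^p(1-\eps^2\partial_i^2)$, which has norm at most $C$.
\end{lemma}

\begin{proof}
The MSE bounds follow by differentiating under the integral and using the mean value theorem.

For \eqref{smooth}, first let $f$ be smooth with bounded derivatives. Note that $\eps\partial_yf(y+\eps z)=\partial_z[f(y+\eps z)]$. For $\beta\le m+2$, the function $\eps^{|\beta|}\partial^\beta T_gf$ is thus a sum of terms
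\[
\int\omega(z)\,(\eps\partial_y)^{\beta'}g(y,z)\ \partial_z^\gamma\big[((\eps\partial)^{\beta''}f)(y+\eps z)\big]dz,\qquad\beta'\le m+2,\ \ \beta''\le m,\ \ \gamma\le2 .
\]
Integrate by parts to move $\partial_z^\gamma$ onto the first two factors. In one dimension, $\omega'=-\operatorname{sgn}(z)\,\omega$ and $\omega''=\omega-\delta_0$. Hence every $\partial^\gamma\omega$ with $\gamma\le2$ is a signed measure whose total variation integrates $e^{|z|/2}$. Each term is therefore at most $C[g]_{m+2}\|f\|_m$ in absolute value.

The resulting formulas contain only derivatives $\partial^{\beta''}f$ with $\beta''\le m$. They extend to all $f\in\cC^m$ by mollification, and they show that the derivatives of $T_gf$ are continuous. Finally, $\omega-\omega''=\delta_0$ in each coordinate, so $\cL$ inverts $T_1$. The bound on $\cL$ follows from $\theta=\eps$.
\end{proof}

The inversion of the Laplace kernel by $\cL$ is classical \cite{Berger}. What we need from \eqref{smooth} is that multiplying the kernel by $g$ loses no derivatives.

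We seek the prediction in the form $r(x'|y)=k(y,x')(1+v(y,x'))$. For $\|v\|_0\le\frac12$ define
\begin{gather*}
b_v(x,y)\triangleq\exp\int k(x,x')\log\frac{k(y,x')(1+v(y,x'))}{k(x,x')}dx',\\
\Gamma_v(y,z)\triangleq b_v(y+\eps z,y),\qquad\kappa(y,z,x')\triangleq\frac{k(y+\eps z,x')}{k(y,x')} .
\end{gather*}
If $r(\cdot|y)$ is a probability density, then $b_v(x,y)=\exp\{-\KL(k(x,\cdot)\|r(\cdot|y))\}$. For a positive function $q$ define
\begin{equation}\label{gdef}
g_{v,q}(x,z)\triangleq b_v(x,x+\eps z)\,q(x+\eps z)/q(x).
\end{equation}

\begin{lemma}\label{lem:coef}
Fix $m$. For sufficiently small $\eps$ and $\|v\|_m,\|\tilde v\|_m\le\frac12$,
\begin{align*}
[\Gamma_v-1]_m&\le C(\eps+\|v\|_m),&[\Gamma_v-\Gamma_{\tilde v}]_m&\le C\|v-\tilde v\|_m,\\
[\Gamma_v(\kappa-1)]_m&\le C\eps,&[(\Gamma_v-\Gamma_{\tilde v})(\kappa-1)]_m&\le C\eps\|v-\tilde v\|_m .
\end{align*}
Suppose in addition that $\|v\|_{m+2}\le C\eps$ and $|\partial^\beta\log q|\le C$ for $1\le|\beta|\le(m+2)p$. Then
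\begin{equation}\label{gest}
N_m(\log g_{v,q};z)\le C\eps(1+|z|),\qquad[g_{v,q}-1]_m\le C\eps .
\end{equation}
Only $L_1,\dots,L_{(m+2)p}$ enter the constants.
\end{lemma}

\begin{proof}
We use three facts.

First, $\log\kappa=\ell(y+\eps z,x')-\ell(y,x')$ satisfies $N_m(\log\kappa;z)\le C\eps(1+|z|)$. Terms with $\gamma=0$ are bounded by the mean value theorem, and every $z$-derivative brings a factor $\eps$.

Second, the power series of the logarithm gives $\|\log(1+v)-\log(1+\tilde v)\|_m\le2\|v-\tilde v\|_m$.

Third, (A) gives $|\partial_x^\beta k|\le Ck$. Hence integrating $F(y,z,x')$ against $k(y+\eps z,x')dx'$ or $k(y,x')dx'$ increases $N_m(F;z)$ by at most a constant factor. Differentiation under the integral is justified by $k(x,x')\le e^{C|x-x_0|}k(x_0,x')$.

Now
\[
\log\Gamma_v=\int k(y+\eps z,x')\{\log(1+v(y,x'))-\log\kappa(y,z,x')\}dx'.
\]
It follows that
\[
N_m(\log\Gamma_v;z)\le C\{\eps(1+|z|)+\|v\|_m\},\qquad N_m(\log\Gamma_v-\log\Gamma_{\tilde v};z)\le C\|v-\tilde v\|_m .
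\]
Any submultiplicative norm $N$ with $N(1)=1$ satisfies
\[
N(e^F-e^{\tilde F})\le N(F-\tilde F)\,e^{\max\{N(F),N(\tilde F)\}}.
\]
Apply this to $\log\Gamma_v$, $\log\Gamma_{\tilde v}$, $\log\kappa$ and $0$. For small $\eps$, the product of any two of the resulting exponential factors is at most $Ce^{|z|/4}$. The first four bounds follow.

For \eqref{gest}, write
\[
\log g_{v,q}=\log\frac{q(x+\eps z)}{q(x)}+\int k(x,x')\{\log\kappa(x,z,x')+\log(1+v(x+\eps z,x'))\}dx'.
\]
The first term is estimated like $\log\kappa$. Since $\eps\le\theta$, the norm $N_m$ of $\log(1+v(x+\eps z,x'))$ is at most $C\|v\|_{m+2}$. The same argument now applies.
\end{proof}

For a bounded positive function $a$, put
\begin{equation}\label{nudef}
\nu(x|y)\triangleq\eps^{-p}\omega\big((x-y)/\eps\big)a(x)b_v(x,y),\qquad\Psi(a,v)\triangleq T_{\Gamma_v(\kappa-1)}a .
\end{equation}
Thus $\Psi(a,v)$ is a function of $(y,x')$. Changes of variables, the symmetry of $\omega$ and Fubini's theorem give
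\begin{align}
\int\nu(x|y)dx&=T_{\Gamma_v}a(y),\label{id1}\\
\int\nu(x|y)k(x,x')dx&=k(y,x')\{T_{\Gamma_v}a(y)+\Psi(a,v)(y,x')\},\label{id2}\\
\int k(y,x')\Psi(a,v)(y,x')dx'&=0,\label{id3}\\
\int q(y')\psi(y')\nu(x|y')dy'&=a(x)q(x)\,T_{g_{v,q}}\psi(x)\qquad\text{for bounded }\psi.\label{id4}
\end{align}
At the last stage $t=n$ we take $a=1$ and replace $b_v$ by $1$. Then \eqref{gest}, \eqref{id1} and \eqref{id4} remain valid.

\section{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

We construct an exact design for every $\eps\le\eps_0$, where $\eps_0$ is sufficiently small. Lemma~\ref{lem:coef} is used only with $m\le4$.

\medskip\noindent{\bf Step 1: The posteriors.} On $\cK\triangleq\{(a,v):\|a-1\|_2\le\frac12,\ \|v\|_4\le\sqrt\eps\}$ define
\[
\Phi(a,v)=(a',v')\triangleq\big(1-\cL T_{\Gamma_v-1}a,\ \Psi(a,v)\big).
\]
By Lemmas~\ref{lem:T} and \ref{lem:coef},
\begin{equation}\label{self}
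\|a'-1\|_2\le C(\eps+\|v\|_4),\qquad\|v'\|_4\le C\eps .
\end{equation}
So $\Phi$ maps $\cK$ into itself. For two points of $\cK$, the same lemmas give
\begin{equation}\label{lip}
\begin{split}
\|a'-\tilde a'\|_2&\le C\sqrt\eps\,\|a-\tilde a\|_2+C\|v-\tilde v\|_4,\\
\|v'-\tilde v'\|_4&\le C\eps\,(\|a-\tilde a\|_2+\|v-\tilde v\|_4).
\end{split}
\end{equation}
In the norm $\|a\|_2+\eps^{-1/2}\|v\|_4$, the map $\Phi$ has Lipschitz constant at most $C\sqrt\eps<\frac12$. Let $(a,v)$ be its fixed point. By \eqref{self}, $\|a-1\|_2+\|v\|_4\le C\eps$.

Applying $T_1$ to the equation for $a$ gives $T_{\Gamma_v}a=1$. By \eqref{id1}--\eqref{id3}, the functions $\nu$ and $r=k(y,x')(1+v)$ solve \eqref{system}. Also
\begin{equation}\label{logratio}
\big|\log\big(k(x,x')/r(x'|y)\big)\big|\le C(1+|x-y|).
\end{equation}
Hence (D1) holds with $\eta=0$ and $\varphi_t=\log a$, and (D2) holds with equality.

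\medskip\noindent{\bf Step 2: The output densities.} Fix $t\le n$ and $y$, and let $q=r_{t-1}(\cdot|y)$. This is either $\mu_0$ or a mixture of the densities $k_{t-1}(x,\cdot)$. The inequalities $|\partial^\beta q|\le Cq$ are preserved by mixing, so the derivatives of $\log q$ are bounded uniformly in $y$.

Put $g=g_{v,q}$, with $(a,v)$ taken from stage $t$. By \eqref{id4}, the function $\Pi_t(\cdot|y)=q\psi$ solves \eqref{deconv} if $T_g\psi=1/a$, that is, if
\[
\psi=\cL(1/a)-\cL T_{g-1}\psi .
\]
By \eqref{smooth} with $m=0$ and \eqref{gest} with $m=2$, the operator $\cL T_{g-1}$ has norm at most $C\eps$ on $\cC^0$. Also $\|\cL(1/a)-1\|_0\le C\|1/a-1\|_2\le C\eps$. The Neumann series therefore gives a solution $\psi=1+O(\eps)$, which is positive. Integrating \eqref{deconv} in $x$ shows that $\Pi_t(\cdot|y)$ has total mass one. We have constructed an exact design, and \eqref{Q} is \eqref{Qstar}.

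The mixing measure in \eqref{deconv} is unique among all probability measures. To see this, note that $T_{\Gamma_v}=T_1(I+\cL T_{\Gamma_v-1})$ maps $\cC^0$ onto $\cC^2$, again by a Neumann series. Suppose that $\int\nu(x|y')P(dy')=\int\nu(x|y')\tilde P(dy')$ for almost all $x$. Multiply by $f(x)/a(x)$, with $f\in\cC^0$, and integrate in $x$. This gives $\int T_{\Gamma_v}f\,dP=\int T_{\Gamma_v}f\,d\tilde P$. Since $\cC^2$ contains all sines and cosines, $P=\tilde P$. This completes the construction in part (1).

\medskip\noindent{\bf Step 3: The distortion.} Under \eqref{Qstar}, the conditional density of $(Y_t-X_t)/\eps$ given $(X^t,Y^{t-1})$ is proportional to
\begin{equation}\label{errlaw}
\omega(z)\,g(X_t,z)\,\psi(X_t+\eps z)=\omega(z)\exp\{O(\eps(1+|z|))\},
\end{equation}
by \eqref{gest}. Thus the distortion is $d(\eps)=p\eps(1+O(\eps))$.

The function $d(\eps)$ is continuous. Indeed, consider the iterates of $\Phi$ started from $(1,0)$ and the partial sums of the Neumann series for $\psi$. Together with the derivatives that enter their norms, they are jointly continuous in $\eps$ and in their arguments, including the conditioning value $y$. This follows by induction from the formulas in the proof of Lemma~\ref{lem:T} and dominated convergence. They converge uniformly for $\eps$ in compact subsets of $(0,\eps_0]$, so their limits are jointly continuous too. By \eqref{errlaw}, the joint density of $X^n$ and the rescaled errors is at most the density of $X^n$ times $\prod_tC\omega(z_t)e^{|z_t|/4}$. Dominated convergence gives the claim.

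Set $D_c=p\eps_0/2$. Every $D\in(0,D_c]$ equals $d(\eps)$ for some $\eps=(D/p)(1+O(D))$. For this $\eps$, Lemma~\ref{lem:sl} and Theorem~\ref{thm:ver} give \eqref{formula} and the optimality of \eqref{Qstar}. They also give part (4), apart from the statement about medians.

\medskip\noindent{\bf Step 4: Uniqueness and medians.} By Lemma~\ref{lem:sl} and Theorem~\ref{thm:ver}(1), every reproduction distribution satisfies
\begin{equation}\label{lagr}
\tfrac1{n+1}I(X^n;Y^n)+\lambda d\ge G .
\end{equation}
Take any optimal one. It attains equality in \eqref{lagr}, so it satisfies \eqref{post}. Its prediction density of $X_t$ given $Y^{t-1}$ is then $r_{t-1}(\cdot|Y_{t-1})$. This is the mixture of the densities $\nu_t(\cdot|y')$ under $P_{Y_t|Y^{t-1}}$. By Step~2, $P_{Y_t|Y^{t-1}}$ has density $\Pi_t(\cdot|Y_{t-1})$. Hence each $(X_t,Y^t)$ has the same law as under \eqref{Qstar}. By causality,
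\[
I(X^n;Y^n)=\sum_tI(X_t;Y_t|Y^{t-1})+\sum_tI(X^{t-1};Y_t|X_t,Y^{t-1}).
\]
The first sum is the same as under \eqref{Qstar}, where it already equals $(n+1)\Rna(D)$. So the second sum is zero. Therefore $Q_t=P_{Y_t|X_t,Y^{t-1}}=Q_t^*$ almost surely, which proves part (3).

Finally, replace each $Y_t$ by the vector of coordinatewise medians of $\nu_t(\cdot|Y_t)$. These medians are unique because $\nu_t>0$. The replacement preserves causality and does not increase $I(X^n;Y^n)$. It strictly decreases $d$ unless $Y_t$ almost surely equals that vector. A strict decrease would contradict \eqref{lagr}. \qed

\section{Proof of Theorem~\ref{thm:mse}}\label{app:mse}

For MSE the operator $T_1$ has no inverse like $\cL$. We instead run finitely many steps of an iteration that loses one derivative per step. Fix $K=3M$. Constants may now depend on $K$.

\medskip\noindent{\bf Step 1: An approximate design for class (A).} Define
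\[
\Phi(a,v)\triangleq\big(1+a-T_{\Gamma_v}a,\ \Psi(a,v)\big).
\]
Its first component is $1+(a-T_1a)-T_{\Gamma_v-1}a$. Let
\[
\cK_m\triangleq\{\|a-1\|_m\le\tfrac12,\ \|v\|_m\le\sqrt\eps\},\qquad\|(a,v)\|_m\triangleq\|a\|_m+\eps^{-1/2}\|v\|_m.
\]
By Lemmas~\ref{lem:T} and \ref{lem:coef}, the bounds \eqref{self} and \eqref{lip} hold on $\cK_{m+1}$ with $\|\cdot\|_m$ on the left and $\|\cdot\|_{m+1}$ on the right. Thus, for small $\eps$, $\Phi$ maps $\cK_{m+1}$ into $\cK_m$, and
\[
\|\Phi(u)-\Phi(\tilde u)\|_m\le C\sqrt\eps\,\|u-\tilde u\|_{m+1}.
\]
Put $u_0=(1,0)$ and $u_{j+1}=\Phi(u_j)$. By induction, for any fixed $j$ and $m$ and small $\eps$, we have $u_j\in\cK_m$ and $\|u_{j+1}-u_j\|_m\le C\eps^{(j+1)/2}$. So $(a,v)\triangleq u_{2K}$ satisfies
\begin{equation}\label{resid}
\|a-1\|_{K+3}+\|v\|_{K+3}\le C\eps,\qquad\|T_{\Gamma_v}a-1\|_0+\|\Psi(a,v)-v\|_0\le C\eps^K .
\end{equation}

Since $v$ is a value of $\Psi$, identity \eqref{id3} shows that $r=k(y,x')(1+v)$ is a probability density in $x'$. Define $\nu$ by \eqref{nudef} and put $\varphi_t=\log a$. Then \eqref{logratio} holds, and (D1) holds with no error. By \eqref{id1}, \eqref{id2} and \eqref{resid},
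\begin{equation}\label{approx}
\int\nu(x|y)dx=1+O(\eps^K),\qquad\int\nu(x|y)k(x,x')dx=r(x'|y)(1+O(\eps^K)).
\end{equation}
This gives (D2).

For (D3) at time $t$, let $q=\int\nu_{t-1}(x|y)k_{t-1}(x,\cdot)dx$, or $q=\mu_0$ if $t=0$. As before, $\log q$ has bounded derivatives. With $g=g_{v,q}$, Lemma~\ref{lem:T} and \eqref{gest} give $\|(I-T_g)f\|_m\le C\eps\|f\|_{m+1}$ for $m\le K$. Put
\[
\psi\triangleq\sum_{j=0}^K(I-T_g)^j(1/a).
\]
Then $\psi=1+O(\eps)$, and $T_g\psi=1/a-(I-T_g)^{K+1}(1/a)=1/a+O(\eps^K)$. By \eqref{id4} and \eqref{approx},
\[
\int q(y')\psi(y')\nu_t(x|y')dy'=r_{t-1}(x|y)(1+O(\eps^K)).
\]
Integrating in $x$ gives $\int q\psi=1+O(\eps^K)$. Let $\Pi_t(\cdot|y)$ be $q\psi$, normalized. We obtain an $\eta$-design with $\eta\le C\eps^K$.

Formula \eqref{errlaw} holds as before, so the distortion is $d(\eps)=p\eps^2(1+O(\eps))$. It is continuous in $\eps$ by the argument of Appendix~\ref{app:abs}, Step~3. For small $D$, choose $\eps$ with $d(\eps)=D$. Lemma~\ref{lem:sl} and Theorem~\ref{thm:ver} then prove part (1) for class (A).

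\medskip\noindent{\bf Step 2: The expansion for class (A).} We first show that
\begin{equation}\label{aexp}
\log a(y)=\tfrac12\eps^2\trace J_t(y)+O(\eps^3)\qquad\text{uniformly in }y.
\end{equation}
The estimates of Lemma~\ref{lem:coef} and Taylor's formula give
\[
\Gamma_v(y,z)a(y+\eps z)=1+O(\eps e^{|z|/4}),\qquad\kappa-1=\eps z\T\nabla_y\ell(y,x')+O(\eps^2e^{|z|/4}).
\]
Since $\omega$ is even, $\Psi(a,v)=O(\eps^2)$. By \eqref{resid}, $v=O(\eps^2)$. Using $\int k(y,x')v(y,x')dx'=0$, we get
\[
\int k(y+\eps z,x')\log(1+v)dx'=\int k(y,x')(\kappa-1)v\,dx'+O(\eps^4)=O(\eps^3e^{|z|/4}).
\]
The function $x\mapsto\KL(k(x,\cdot)\|k(y,\cdot))$ vanishes at $x=y$ together with its gradient. Its Hessian there is $J_t(y)$, and its third derivatives are at most $C(1+|x-y|)$. Hence
\[
\Gamma_v-1=-\tfrac12\eps^2z\T J_t(y)z+O(\eps^3e^{|z|/2}).
\]
Again because $\omega$ is even, $T_1a-a=O(\eps^2\|a-1\|_2)=O(\eps^3)$. Now \eqref{resid} gives $a=1-T_{\Gamma_v-1}a+O(\eps^3)$, and \eqref{aexp} follows.

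Put $\bar J\triangleq\frac1{n+1}\sum_{t<n}\E\trace J_t(X_t)$, which is bounded, and $\xi\triangleq p\eps^2/D$. By \eqref{G} and \eqref{aexp},
\begin{equation}\label{Gexp}
G-\lambda D=\frac{h(X^n)}{n+1}-\frac p2\log\frac{2\pi eD}p-\frac p2\Big(\log\xi+\frac1\xi-1\Big)+\frac{\xi D}{2p}\bar J+O(\eps^3).
\end{equation}
For the lower bound in \eqref{expansion}, use Lemma~\ref{lem:sl} and Theorem~\ref{thm:ver}(1) for the design with $\xi=1$. For the upper bound, use Theorem~\ref{thm:ver}(2) for the design with $d(\eps)=D$. There $\xi=1+o(1)$, and the term in parentheses is nonnegative.

\medskip\noindent{\bf Step 3: Class (G).} We build the design for a source with slightly heavier tails and show that it serves for the given source.

Let $\chi$ be smooth, even and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Define $V$ by $V''=\chi$ and $V(0)=V'(0)=0$. Put $\tau\triangleq D^{-1/10}\ge1$ and $V_\tau(s)\triangleq\tau^2V(s/\tau)$. Then $V_\tau(s)\le s^2/2$, with equality for $|s|\le\tau$, and $V_\tau(s)\ge\tau|s|/2$ for $|s|\ge\tau$. Moreover $|V_\tau^{(j)}|\le C_j\tau$ for $j\ge1$.

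Let $\tilde\omega$ be the probability density proportional to $\exp\{-\sum_iV_\tau(\zeta_i)\}$. These properties give
\begin{equation}\label{dom}
\omega\le(1+\delta)\tilde\omega,\qquad\delta\le Ce^{-\tau^2/2}.
\end{equation}
In particular, $\int|\omega-\tilde\omega|\le2\delta$ and $\KL(\omega\|\tilde\omega)\le\delta$.

Let $\tilde\mu_0$ and $\tilde k_t$ be the densities obtained when the noise has density $\tilde\omega$. Their logarithmic derivatives of order $j\ge1$ are at most $C_j\tau$. In the variable $\tau x$ they therefore satisfy the bounds of (A), with constants independent of $\tau$. Apply the construction of Step~1 in this variable, with parameter $\tau\eps$, where $D/(2p)\le\eps^2\le2D/p$. Note that $\tau\eps=O(D^{2/5})$.

Returning to the variable $x$, we obtain a design for $(\tilde\mu_0,\tilde k_t)$ with $\lambda=1/(2\eps^2)$. Condition (D1) holds with no error, and (D2) and (D3) hold with error $O((\tau\eps)^K)$. The bound \eqref{logratio} becomes
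\[
\big|\log\big(\tilde k_t(x,x')/r_t(x'|y)\big)\big|\le C(1+\tau|x-y|).
\]

Use the same $\nu_t$, $r_t$, $\Pi_t$ and $\varphi_t$ for the original source. By \eqref{dom}, $k_t\le(1+\delta)\tilde k_t$ and $\mu_0\le(1+\delta)\tilde\mu_0$. So the errors in (D2) and (D3) increase by at most $\delta$. For (D1), write $k$, $\tilde k$ and $r$ for $k_t(x,\cdot)$, $\tilde k_t(x,\cdot)$ and $r_t(\cdot|y)$. Then
\[
\big|\KL(k\|r)-\KL(\tilde k\|r)\big|=\Big|\KL(k\|\tilde k)+\int(k-\tilde k)\log\frac{\tilde k}r\Big|\le C\delta\tau\,(1+|x-y|_2^2).
\]
Thus we have an $\eta$-design for the original source with
\[
\eta\le C\{(\tau\eps)^K+\delta\tau\}\le CD^{6M/5}.
\]

The conditional law \eqref{errlaw}, with $\tau\eps$ in place of $\eps$ in the error term, does not depend on which source drives the kernel. Hence $d(\eps)=p\eps^2(1+O(\tau\eps))$. For fixed $\tau$ this is continuous in $\eps$, so for small $D$ it takes the value $D$ in the chosen range. Part (1) follows as before.

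For part (2), \eqref{aexp} becomes $\log a_t=\frac12\eps^2\trace\tilde J_t+O((\tau\eps)^3)$, where $\tilde J_t$ is the Fisher information of $\tilde k_t$. The error is $O(D^{6/5})$. Both noise densities are products of identical factors, so $\tilde J_t=c_\tau J_t$ with $c_\tau=\int V_\tau'(\zeta_1)^2\tilde\omega(\zeta)d\zeta$. By dominated convergence, $c_\tau\to1$ as $D\to0$. Therefore \eqref{Gexp} holds with error $o(D)$, and the argument of Step~2 applies. \qed

\end{document}
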